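# A Short Convergence Proof for a High-Order Dikin-Type Algorithm for $P_*(\kappa)$-LCPs in a Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract** Gong and Zhang showed that their $r$-order Dikin-type step for the $P_*(\kappa)$-matrix linear complementarity problem, taken from a point of the wide neighborhood $N_\infty^-(\beta)$, stays in that neighborhood. We give a short, self-contained proof. The usual order-by-order estimate of the search directions by Catalan numbers is replaced by one quadratic inequality, which gives both the remainder bound and strict feasibility. The proof also covers steps at least $(1+2\kappa)\sqrt n$ times as long as the original one. With such a step, for fixed $\beta$ and a starting point $(x^0,s^0)\in N_\infty^-(\beta)$, the gap is reduced to $\varepsilon$ in $O\big((1+\kappa)n^{1+\frac1{2r}}\log\frac{(x^0)^{\mathrm T}s^0}{\varepsilon}\big)$ iterations.

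**Keywords** linear complementarity problem; $P_*(\kappa)$-matrix; Dikin-type algorithm; wide neighborhood; majorant.

**MR Subject Classification** 90C33, 90C51

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$ with $n\ge2$, the linear complementarity problem (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^{\mathrm T}s=0. \tag{1}$$

We assume throughout that $M$ is a $P_*(\kappa)$-matrix, $\kappa\ge 0$. This means that

$$y^{\mathrm T}My\ \ge\ -4\kappa\sum_{l:\ y_l[My]_l\ge0}y_l[My]_l\qquad\text{for all }y\in R^n .$$

Write $\Omega^+=\{(x,s)>0\mid s=Mx+q\}$ for the set of strictly feasible points. For $\beta\in(0,1)$, the wide neighborhood of the central path is

$$N_\infty^-(\beta)=\{(x,s)\in\Omega^+\mid Xs\ge(1-\beta)\mu e\},\qquad \mu=x^{\mathrm T}s/n .$$

Affine scaling goes back to Dikin [1], and interior-point methods for $P_*(\kappa)$-LCPs to Kojima, Megiddo, Noma and Yoshise [2]. Monteiro, Adler and Resende [3] analyzed power series steps of arbitrary order $r$. Hung and Ye [4] used such steps in a wide neighborhood, and Jansen, Roos, Terlaky and Ye [5] combined them with the primal-dual Dikin direction. Other algorithms have better iteration bounds than the one studied here; see Liu and Potra [6] and, for the dependence on $\kappa$, Ma, Végh and Vladu [7].

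Gong and Zhang [8] proposed an $r$-order Dikin-type algorithm for (1). Their main theorem states that the step length

$$\alpha_0=n^{-\frac1{2r}}\cdot\frac{1-\beta}{16n}\cdot\frac{(4\beta)^{1/r}}{(1+2\kappa)^2} \tag{2}$$

keeps the iterates in $N_\infty^-(\beta)$. The difficulty is to bound the terms of order greater than $r$. Their proof follows the standard route, which goes back to [3]. It bounds the $k$-th direction by induction in terms of the Catalan recursion $p(k)=\sum_{i=1}^{k-1} p(i)p(k-i)$, uses a growth estimate for $p(k)$, bounds each coefficient of the remainder, and sums the results. It also quotes a lemma from [5] and refers to another paper for strict feasibility.

Our proof needs no explicit bound on the directions of order $k\ge2$. We take their norms as the coefficients of a polynomial $A(t)$ and add the defining relations to get one quadratic inequality for $A$. Evaluating it at a single point gives the remainder bound and strict feasibility together. The induction, the Catalan numbers and their growth estimate are not needed, and no outside result is used.

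The idea is a finite form of Cauchy's method of majorants (see [9, Section 6]), and the inequality is the counterpart of the equation $y=t+y^2$ for the Catalan generating function. Two other ingredients are known, and we prove them in full. Lemma 1 is the standard $P_*(\kappa)$ estimate [2; 8, Lemma 2], whose best constant for a single direction is found in [7]. The estimate of the first-order term in Theorem 1 is the one that [8, Lemma 5] takes from [5].

As for notation, $e$ is the all-ones vector, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Products, quotients and powers of vectors are componentwise. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the 2-norm and the 1-norm. We abbreviate

$$c=1+2\kappa,\qquad\gamma=1-\beta .$$

## 2. The $r$-order algorithm

Fix an integer $r\ge1$. For $(x,s)\in\Omega^+$ put $w=xs$. The directions of [8] solve, for $k=1,\dots,r$ in turn,

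$$\Delta s^{(k)}=M\Delta x^{(k)},\qquad s\,\Delta x^{(k)}+x\,\Delta s^{(k)}=g^{(k)}, \tag{3}$$

where

$$g^{(1)}=-\frac{w^2}{\|w\|},\qquad g^{(k)}=-\sum_{i+j=k}\Delta x^{(i)}\Delta s^{(j)}\quad(k\ge2).$$

Here and below $i$ and $j$ range over $1,\dots,r$. A step of length $\alpha$ leads to

$$x(\alpha)=x+\sum_{k=1}^r\alpha^k\Delta x^{(k)},\qquad s(\alpha)=s+\sum_{k=1}^r\alpha^k\Delta s^{(k)},\qquad \mu(\alpha)=\frac{x(\alpha)^{\mathrm T}s(\alpha)}{n}.$$

By (3), $s(\alpha)=Mx(\alpha)+q$, and the terms of orders $2,\dots,r$ cancel in the product $x(\alpha)s(\alpha)$. Thus, with $\eta=\sum_{i+j>r}\alpha^{i+j}\Delta x^{(i)}\Delta s^{(j)}$,

$$x(\alpha)s(\alpha)=w-\frac{\alpha w^2}{\|w\|}+\eta,\qquad \mu(\alpha)=\mu-\frac{\alpha\|w\|}{n}+\frac{e^{\mathrm T}\eta}{n}. \tag{4}$$

We allow every positive step length up to

$$\bar\alpha=\frac{\beta^{1/r}}{4c}\Big(\frac{\gamma}{n}\Big)^{\frac{r+1}{2r}} .$$

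This range contains the step (2), since

$$\frac{\bar\alpha}{\alpha_0}=c\sqrt n\,\Big(\frac4{\sqrt\gamma}\Big)^{1-\frac1r}\ \ge\ c\sqrt n\ >\ 1. \tag{5}$$

The algorithm is as follows.

**Step 1.** Fix $\varepsilon>0$ and $\alpha\in(0,\bar\alpha]$. Start from $(x,s)=(x^0,s^0)\in N_\infty^-(\beta)$.

**Step 2.** Stop if $x^{\mathrm T}s\le\varepsilon$.

**Step 3.** Solve (3) for $k=1,\dots,r$.

**Step 4.** Replace $(x,s)$ by $(x(\alpha),s(\alpha))$ and return to Step 2.

The choice $\alpha=\alpha_0$ gives the algorithm of [8].

## 3. Global convergence

**Lemma 1** *Let $x,s>0$, $w=xs$ and $g\in R^n$. The system $\Delta s=M\Delta x$, $s\Delta x+x\Delta s=g$ has a unique solution, and the vectors $u=\sqrt w\,\Delta x/x$, $v=\sqrt w\,\Delta s/s$ satisfy*

$$\|u\|^2+\|v\|^2\le c\,\|g/\sqrt w\|^2 .$$

**Proof** For any solution, $u+v=h:=g/\sqrt w$, so $\Delta x_l[M\Delta x]_l=u_lv_l\le h_l^2/4$ for every $l$. The $P_*(\kappa)$ property gives $u^{\mathrm T}v\ge-\kappa\|h\|^2$. Hence $\|u\|^2+\|v\|^2=\|h\|^2-2u^{\mathrm T}v\le c\|h\|^2$. Taking $g=0$ shows that $S+XM$ is nonsingular. □

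**Lemma 2** *Let $(x,s)\in\Omega^+$ with $w\ge e$, and put $\rho=\|w\|^{1/2}$. If $0<4c\rho\alpha\le1$, then*

$$(x(\alpha),s(\alpha))\in\Omega^+\qquad\text{and}\qquad\|\eta\|_1\le\alpha\rho\,(4c\rho\alpha)^r .$$

**Proof** Let $u^{(k)},v^{(k)}$ be the vectors of Lemma 1 for $g=g^{(k)}$, and set

$$a_k=\max\{\|u^{(k)}\|,\|v^{(k)}\|\},\qquad A(t)=\sum_{k=1}^ra_kt^k .$$

The Cauchy–Schwarz inequality gives $\|\Delta x^{(i)}\Delta s^{(j)}\|_1=\|u^{(i)}v^{(j)}\|_1\le a_ia_j$. Also $\|g^{(1)}/\sqrt w\|^2=\sum_lw_l^3/\|w\|^2\le\|w\|=\rho^2$, while $\|g^{(k)}/\sqrt w\|\le\|g^{(k)}\|_1$ because $w\ge e$. So Lemma 1 yields

$$a_1\le\sqrt c\,\rho,\qquad a_k\le\sqrt c\sum_{i+j=k}a_ia_j\quad(2\le k\le r).$$

Multiply the $k$-th inequality by $t^k$ and add:

$$A(t)\le\sqrt c\,\big(\rho t+A(t)^2\big)\qquad(t\ge0). \tag{6}$$

Since $g^{(1)}\ne0$, we have $a_1>0$, and $A$ increases from $0$ to $\infty$. Choose $\tau>0$ with $A(\tau)=1/(2\sqrt c)$. At $t=\tau$, inequality (6) reads $\tau\ge1/(4c\rho)$. In particular $\alpha\le\tau$, and

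$$\|\eta\|_1\le\sum_{i+j>r}\alpha^{i+j}a_ia_j\le\Big(\frac\alpha\tau\Big)^{r+1}A(\tau)^2\le\frac{(4c\rho\alpha)^{r+1}}{4c}=\alpha\rho\,(4c\rho\alpha)^r .$$

Finally, as $w\ge e$, the entries of $\Delta x^{(k)}/x$ and $\Delta s^{(k)}/s$ are at most $a_k$ in absolute value. The entries of $x(\alpha)/x$ and $s(\alpha)/s$ are therefore at least $1-A(\alpha)\ge1-A(\tau)\ge\frac12$. □

Parts (i) and (ii) of the next theorem, with $\alpha=\alpha_0$, are Theorem 1 of [8].

**Theorem 1** *Let $(x,s)\in N_\infty^-(\beta)$ and $0<\alpha\le\bar\alpha$. Then*

(i) $x(\alpha)s(\alpha)\ge(1-\beta)\mu(\alpha)e$;

(ii) $(x(\alpha),s(\alpha))\in\Omega^+$;

(iii) $\mu(\alpha)\le(1-\theta\alpha/\sqrt n)\,\mu$, *where* $\theta=1-\beta\gamma/n$.

**Proof** Multiplying $x,s,q$ by $\lambda>0$ multiplies every direction in (3) by $\lambda$ and does not affect the assertions. We may therefore assume $\gamma\mu=1$. Then $w\ge e$, and the inequalities $e^{\mathrm T}w/\sqrt n\le\|w\|\le e^{\mathrm T}w$ become

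$$\sqrt n/\gamma\ \le\ \|w\|=\rho^2\ \le\ n/\gamma . \tag{7}$$

The hypothesis on $\alpha$ says that $(4c\alpha)^r\le\beta(\gamma/n)^{(r+1)/2}$. By (7), $(4c\rho\alpha)^r\le\beta\sqrt{\gamma/n}<1$. Thus $\alpha\le\frac14$, and Lemma 2 gives (ii) together with

$$\|\eta\|_1\le\alpha\|w\|\,(4c\alpha)^r\rho^{r-1}\le\frac{\alpha\beta\gamma\|w\|}{n}. \tag{8}$$

Since $\alpha\le\frac14$, the function $z\mapsto z-\alpha z^2/\|w\|$ increases on $[1,\|w\|]$, an interval containing every $w_l$. Hence (4) gives

$$x_l(\alpha)s_l(\alpha)-\gamma\mu(\alpha)\ \ge\ \alpha\Big(\frac{\gamma\|w\|}{n}-\frac1{\|w\|}\Big)+\Big(\eta_l-\frac\gamma n\,e^{\mathrm T}\eta\Big).$$

By (7), $1/\|w\|\le\gamma^2\|w\|/n$, so the first term on the right is at least $\alpha\beta\gamma\|w\|/n$. The second is at least $-\|\eta\|_1$, because each entry of $\eta$ occurs in it with a coefficient in $[-1,1]$. By (8) the sum is nonnegative, which proves (i).

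For (iii), combine (4) and (8) to get $\mu(\alpha)\le\mu-\theta\alpha\|w\|/n$, and use $\|w\|\ge\sqrt n\,\mu$. □

**Corollary 1** *Let $(x^0,s^0)\in N_\infty^-(\beta)$ and $0<\varepsilon<(x^0)^{\mathrm T}s^0$, and put $L=\log\big((x^0)^{\mathrm T}s^0/\varepsilon\big)$. The algorithm stops at a point of $N_\infty^-(\beta)$ with $x^{\mathrm T}s\le\varepsilon$ after at most $\lceil\sqrt n\,L/(\theta\alpha)\rceil$ iterations. For $\alpha=\alpha_0$ and $\alpha=\bar\alpha$, this number is at most*

$$\left\lceil\frac{16(1+2\kappa)^2\,n^{\frac32+\frac1{2r}}}{\beta(1-\beta)(4\beta)^{1/r}}\,L\right\rceil\qquad\text{and}\qquad\left\lceil\frac{5(1+2\kappa)\,n^{1+\frac1{2r}}}{\beta^{1/r}(1-\beta)^{\frac{r+1}{2r}}}\,L\right\rceil,$$

*respectively.*

**Proof** By Theorem 1, all iterates lie in $N_\infty^-(\beta)$, and after $m$ iterations $x^{\mathrm T}s\le(x^0)^{\mathrm T}s^0\exp(-m\theta\alpha/\sqrt n)$. This gives the general bound. For $\alpha_0$ use $\theta\ge1-\gamma=\beta$. For $\bar\alpha$ use $\theta\ge\frac78$, which holds because $\beta\gamma\le\frac14$ and $n\ge2$. □

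The first of the two explicit bounds is that of [8, Corollary 1], with the bracket there read as rounding up. The restriction $r\le n$ made there is not needed.

## 4. Numerical comparison of step lengths

The experiments in [8] use $\kappa=0.25$, $\beta=0.5$ and $r=8$. For these values, (5) becomes $\bar\alpha/\alpha_0=1.5\cdot2^{35/16}\sqrt n\approx6.83\sqrt n$. Table 1 evaluates this formula in the dimensions considered there. It compares guaranteed step lengths and does not report runs of the algorithm.

| $n$ | 8 | 16 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|---|
| $\bar\alpha/\alpha_0$ | 19.3 | 27.3 | 38.7 | 54.7 | 77.3 | 109.3 |

Table 1 Ratio of the two step lengths
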